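# Recovering Lifted Plans from Lineages: A Fixed-Parameter Algorithm and a Locality Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted inference evaluates a safe union of conjunctive queries by a plan built from two operations: splitting into independent parts, and inclusion/exclusion with cancellation. The plan is read off the query. Beame, Li, Roy and Suciu showed that DPLL-style model counters, which see only the lineage, can need exponential time on such queries. We ask whether grounding destroys the plan, or whether a plan can be recovered from the lineage.

We define the *lifted width* of a monotone DNF. It is the least $p$ for which the DNF has such a plan in which every intermediate formula is a monotone $p$-DNF and every variable takes part in at most $p$ steps. Given any monotone $p$-DNF $\Phi$ of length $\|\Phi\|$, our algorithm runs in time $f(p)\|\Phi\|^6$. It returns either a plan of width at most $f(p)$, or at most $f(p)$ variables on which $\Phi$ already has lifted width greater than $p$. The function $f$ is computable but very large.

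Thus, up to the function $f$, having a plan is a local property of a formula. Moreover, a linear-size plan for the DNF lineage of any fixed safe query can be found without the query or the database, and the exponent of the running time does not depend on the query. In contrast, for one fixed safe query it is NP-hard to recover a database from its lineage.

## 1 Introduction

The probability of a Boolean query $Q$ on a tuple-independent database equals the probability of its *lineage*, a Boolean formula with one variable per tuple. When $Q$ is a union of conjunctive queries (UCQ), the lineage is a monotone DNF. Dalvi and Suciu [4] proved that every UCQ is either #P-hard or *safe*. A safe query is evaluated by a plan that alternates independence rules with inclusion/exclusion. Some terms of an inclusion/exclusion step may be #P-hard, and the plan succeeds because they cancel.

Beame, Li, Roy and Suciu [2] showed that DPLL-style counters cannot imitate these plans. They gave safe queries whose lineages over a domain of size $d$ need decision-DNNFs of size $2^{\Omega(\sqrt d)}$. The bound also holds for their more general decomposable logic decision diagrams (DLDDs).

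A counter that receives such a lineage has two handicaps. It lacks the inclusion/exclusion rule, and it lacks the query, which says where to apply the rule. The lower bound of [2] concerns the first handicap, and this paper concerns the second:

> Given a DNF with anonymous variables, can one find a lifted plan for it? If there is none, is there a short reason why?

The relation names, the domain elements and the subqueries are all missing from the input. A search for a plan must find large subformulas whose hard combinations cancel, and then repeat this inside every independent part.

Much of the work on lineages studies the size of circuit representations. Examples are the constructions of Jha and Suciu [11] and Monet [14], which use the query, the lower bounds of [3, 13], and Wilhelm's refutation of the non-cancelling intersections conjecture [16]. The closest algorithms that use only the formula are read-once factorization [9], the decomposition trees of Olteanu, Huang and Koch [15], and the algorithm for disjoint-branch acyclic lineages [12]. Decomposition trees handle hierarchical self-join-free queries and certain inequality queries. Both they and read-once formulas are DLDDs, so the lower bound of [2] applies to them.

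**Our Contributions.** We define plans for arbitrary monotone DNFs, together with a parameter, *lifted width*, that is bounded on the lineages of each safe query. Our main result is a fixed-parameter approximation algorithm for lifted width that certifies both of its answers (Theorem 3.1). It has three consequences.

- Lifted width is local. If all restrictions of a monotone $p$-DNF to at most $f(p)$ variables have lifted width at most $p$, then the whole formula has lifted width at most $f(p)$ (Corollary 3.2).
- Weighted model counting for monotone DNFs is fixed-parameter tractable in lifted width. For the lineages of safe queries we obtain linear-size plans, in time polynomial in the lineage with one exponent for all queries (Corollary 3.3).
- If a UCQ has bounded lifted width under constraints such as functional dependencies, this can be certified by examining finitely many databases (Corollary 3.4).

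The algorithm does not reconstruct the database. We show that doing so is NP-hard, even when the safe query is fixed and known (Theorem 3.5).

Our starting point is the transparency lemma of [2]: under suitable conditions, a few independent witnesses allow a residual lineage to determine the lineages of its subqueries. We replace those witnesses by sunflowers [5] in an unknown plan, and we branch on sunflowers as if they were variables. Two ideas come from algorithms for sparse graphs. Our search routine follows the progressive exploration method of [6], and our recursion connects each new choice to the earlier ones, as the strategy for the splitter game in [10] does.

**Roadmap.** Section 2 defines plans and Section 3 states the results. Sections 4 and 5 analyze formulas that have a plan. Section 6 gives the algorithm, Section 7 proves the hardness result, and Section 8 discusses limitations.

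## 2 Background

**DNFs and lineages.** We identify an assignment with the set of its true variables. All DNFs are monotone. The *terms* of a DNF are its minimal satisfying sets, and a *$p$-DNF* has terms of size at most $p$. We write $\|\Phi\|$ for the length of $\Phi$ and $\overline\Phi=1-\Phi$. The restriction $\Phi|_Z$ sets all variables outside $Z$ to $0$. A function on a variable set $V$ is evaluated on any set $S$ by using $S\cap V$.

The lineage of a UCQ $Q$ on a database $\mathbf D$ is the DNF that is true on $S\subseteq\mathbf D$ exactly when $S\models Q$. If some tuples are deterministic, their variables may be set to $1$.

**Safe queries.** We use the following form of the theorem of Dalvi and Suciu [4]. A preprocessing step rewrites $Q$ and renames tuples without changing the lineage. A safe query is then evaluated by a recursion on UCQs whose depth and query sizes are bounded in terms of $Q$. Each step does one of the following:

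1. It stops at a ground atom.
2. It splits a disjunction into parts over disjoint sets of tuples. This includes expanding a separator variable over the domain.
3. It splits a conjunction into two parts over disjoint sets of tuples.
4. It applies inclusion/exclusion and drops the terms that cancel. This writes the indicator function of the query as a linear combination of boundedly many UCQs, with coefficients summing to $1$.

Probability computation is #P-hard for every UCQ that is not safe.

**Plans.** We keep the identities used by this recursion and forget the query.

**Definition 2.1.** A *plan* for a DNF $\Phi\ne1$ on $X$ is a rooted tree in which each node $v$ carries a nonempty set $X_v$ and a DNF $\Phi_v\neq 1$ on $X_v$. The root carries $X$ and $\Phi$. At a leaf, $|X_v|=1$. The children of an inner node $v$ are divided into numbered *groups*. The sets $X_u$ in each group partition $X_v$, and there are rational numbers $c_{v,i}$ with

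$$\overline\Phi_v=\sum_i c_{v,i}\prod_{u\in\text{group }i}\overline\Phi_u. \tag{1}$$

The plan has *width* at most $p$ if every $\Phi_v$ is a $p$-DNF and every variable lies in at most $p$ of the sets $X_v$. The *lifted width* $\operatorname{lw}(\Phi)$ is the least width of a plan for $\Phi$. Constant formulas have lifted width $0$ by convention.

A plan is specified by its tree, coefficients and leaves, since these determine the inner formulas. A plan of width $p$ on $n$ variables has at most $pn$ nodes, and each node has at most $p$ groups. Taking expectations in (1) computes $\Pr[\Phi]$ under any product distribution with $O(pn)$ arithmetic operations. Plans are a special case of the bounded-read multilinear formulas studied in [1].

**Example 2.2.** Let $H_0,\dots,H_3$ be the lineages of the Boolean queries $R(x)S_1(x,y)$, $S_1(x,y)S_2(x,y)$, $S_2(x,y)S_3(x,y)$ and $S_3(x,y)T(y)$. The query $Q_W$ of [2] has lineage $\Phi=(H_0\vee H_2)(H_0\vee H_3)(H_1\vee H_3)$, and

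$$\overline\Phi=\overline H_0\overline H_2+\overline H_0\overline H_3+\overline H_1\overline H_3-\overline H_0\overline H_2\overline H_3-\overline H_0\overline H_1\overline H_3 .$$

The hard product of all four factors has cancelled. Each remaining product splits into independent parts, each within a single row or column.

**Proposition 2.3.** (a) Fixing variables does not increase lifted width. (b) For each safe UCQ, the lifted width of its lineages is bounded independently of the database.

*Proof.* (a) Fix the variables at every node. Delete each group that contains a formula equal to $1$, and delete each remaining node whose set is empty.

(b) Make a node for each recursive call. Let $X_v$ consist of the tuples that match an atom of its query, and omit nodes with no tuples. Step 2 gives one group. Step 3 gives three groups, by $\overline{\Phi_1\Phi_2}=\overline\Phi_1+\overline\Phi_2-\overline\Phi_1\overline\Phi_2$. The identity in step 4 also holds for complements, since its coefficients sum to $1$. Complete each group to a partition by adding leaves with formula $0$. The depth and term sizes are bounded, and each tuple lies in boundedly many children of each node. Deterministic tuples are handled by (a). ∎

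## 3 Main Results

### Finding a plan or an obstruction

A *$p$-obstruction* for $\Phi$ is a set $Z$ of variables with $\operatorname{lw}(\Phi|_Z)>p$. By Proposition 2.3(a), it proves that $\operatorname{lw}(\Phi)>p$.

**Theorem 3.1 (Main Result).** There are a computable function $f$ and a deterministic algorithm with the following property. Given $p\ge2$ and a nonconstant monotone $p$-DNF $\Phi$, the algorithm runs in time $f(p)\|\Phi\|^6$ and outputs either

- a plan for $\Phi$ of width at most $f(p)$, or
- a $p$-obstruction with at most $f(p)$ variables.

We take $f$ to be nondecreasing. The proof is in Sections 4–6. The following structural statement is immediate.

**Corollary 3.2 (Locality).** Let $\Phi$ be a monotone $p$-DNF with $p\geq 2$. If $\operatorname{lw}(\Phi|_Z)\le p$ whenever $|Z|\le f(p)$, then $\operatorname{lw}(\Phi)\le f(p)$.

The plans for different restrictions need not be compatible in any way. For graphs, the nearest analogues are the finite obstruction sets and decomposition algorithms for shrub-depth [8, 7]. Those concern a single hierarchy on the vertices, whereas a plan combines several crossing hierarchies with signs.

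### Model counting without the query

**Corollary 3.3.** There are a computable function $f'$ and a single algorithm that, given only a nonconstant monotone DNF $\Phi$, finds a plan of width at most $f'(\operatorname{lw}(\Phi))$ in time $f'(\operatorname{lw}(\Phi))\|\Phi\|^6$. In particular, if $\Phi$ is an $n$-variable lineage of a safe UCQ $Q$, it finds a plan with $O_Q(n)$ nodes in time $O_Q(\|\Phi\|^6)$.

*Proof.* Run Theorem 3.1 for increasing $p\geq 2$, starting from the largest term size. No obstruction exists once $p\ge\operatorname{lw}(\Phi)$. The last claim follows from Proposition 2.3(b). ∎

It follows that, unless $\mathrm{FP}=\#\mathrm P$, a UCQ has lineages of bounded lifted width exactly when it is safe. The algorithm also applies to an unsafe query on those databases where its lineage has small lifted width.

### Finite certificates for classes of databases

Let $\mathcal D$ be a decidable class of databases closed under isomorphism and deletion of tuples. Classes defined by functional dependencies or denial constraints are examples. Some relations may be declared deterministic.

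**Corollary 3.4.** Let $Q$ be a UCQ with at most $k$ atoms per disjunct. Its lineages over $\mathcal D$ have bounded lifted width if and only if there is $p\ge\max(2,k)$ such that they have lifted width at most $p$ on all members of $\mathcal D$ with at most $f(p)+p2^{f(p)}$ tuples. In particular, boundedness is semidecidable.

*Proof.* Necessity is clear. For sufficiency, let $\Phi$ be the lineage on $\mathbf D\in\mathcal D$ and let $|Z|\le f(p)$. Keep the tuples of $Z$, together with the deterministic tuples of one match of $Q$ for each term of $\Phi|_Z$. The resulting database lies in $\mathcal D$, has the stated size, and has lineage $\Phi|_Z$. Corollary 3.2 now applies.

For each $p$ the condition is decidable: there are finitely many databases and labeled trees to try, and the coefficients in (1) are found by linear algebra. ∎

### Recovering the database

**Theorem 3.5.** There is a fixed safe UCQ $Q$, over unary and binary relations, for which the following problem is NP-complete: given a monotone DNF, is it the lineage of $Q$ on some database without deterministic tuples, up to renaming variables?

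A proposed database and renaming can be checked in polynomial time. Hence, unless $\mathrm P=\mathrm{NP}$, they cannot be found in polynomial time even when they are promised to exist. The proof is in Section 7.

## 4 Sunflowers and Tests

In Sections 4–6, $p\ge2$ and $\Phi$ is a nonconstant $p$-DNF on a linearly ordered set $X$. A set of variables is *small* if it is nonempty and has at most $p$ elements. "Bounded" means bounded by a computable function of $p$ and of any other parameters named.

In this section we fix $Z\subseteq X$ and a plan of width at most $p$ for $\Phi|_Z$. This plan is used only in the analysis. In Sections 4.1 and 4.2 all sets of variables lie in $Z$.

### 4.1 Sunflowers in a plan

Let $\nu(S)$ be the set of nodes $v$ with $X_v\cap S\neq\emptyset$. It is closed under ancestors, and $|\nu(S)|\le p|S|$.

**Definition 4.1.** Let $T,T'$ be small sets of equal size, and let $\pi:T\to T'$ be the order-preserving bijection. The sets are *alike* if there is a bijection $\varphi:\nu(T)\to\nu(T')$ that preserves parents and group numbers and satisfies

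$$x\in X_v\iff\pi(x)\in X_{\varphi(v)},\qquad \Phi_v(R)=\Phi_{\varphi(v)}(\pi(R))$$

for all $v\in\nu(T)$, $x\in T$ and $R\subseteq T$.

A *sunflower* with *core* $K$ is a sequence of at least two pairwise alike small sets such that, for any two members $T,T'$, we have $\nu(T)\cap\nu(T')=K$ and $\varphi$ fixes $K$ pointwise. The *petal* of a member $T$ is $\nu(T)\setminus K$.

Members of a sequence are counted with multiplicity. The map $\varphi$ is unique, because a node is determined by one of its variables and the group numbers on its path from the root. The petals of a sunflower are pairwise disjoint.

A *projection* of a sunflower keeps, in each member, the elements whose ranks lie in a fixed nonempty set. It is again a sunflower, and its core is $K\cap\nu(T)$ for any projected member $T$.

A *$\Delta$-system* is a sequence of sets whose pairwise intersections are all equal. The Erdős–Rado lemma [5] says that every sequence of sets of size at most $h$, of length above a computable bound in $h$ and $\ell$, contains a $\Delta$-system of length $\ell$. Every infinite such sequence contains an infinite one.

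**Lemma 4.2.** There is a computable $\rho$ such that every sequence of $\rho(p,\kappa,\ell)$ small sets, colored with $\kappa$ colors, contains a monochromatic sunflower of length $\ell$.

*Proof.* Being alike is an equivalence relation with boundedly many classes. Pass to a subsequence of one color and one class. Then pass to one on which the sets $\nu(T)$ form a $\Delta$-system, with common intersection $K$. Finally, pass to one on which the maps $\varphi$ to a fixed reference member agree on $K$. By uniqueness, the maps between the remaining members fix $K$. ∎

Put $s=p^2\,2^{p^2}+1$ and $t=\rho(p,1,s)$, where we take $t\geq s$. Note that $s>2p^4$.

### 4.2 Treating sunflowers as variables

Let $A$ be an ancestor-closed set of nodes. An *$A$-cut* $\sigma$ starts at the root and, at each inner node of $A$ that it reaches, chooses one group, whose nodes are then reached. Its *blocks* are the reached nodes that are leaves or lie outside $A$. The sets of the blocks partition $Z$.

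Let $c_\sigma$ be the product of the chosen coefficients, and let $F_\sigma$ be the product of $\overline\Phi_v$ over the blocks $v$. Repeated use of (1) gives $\overline\Phi=\sum_\sigma c_\sigma F_\sigma$ on subsets of $Z$. For ancestor-closed $K\subseteq A$, write $\sigma|K$ for the $K$-cut that makes the same choices as $\sigma$. We have

$$F_\sigma(S\cup T)=F_\sigma(S)\,F_\sigma(T)\quad\text{if }\nu(S)\cap\nu(T)\subseteq A, \tag{2}$$

$$F_\sigma(T)=F_{\sigma|(A\cap\nu(T))}(T). \tag{3}$$

Both identities use $\overline\Phi_v(\emptyset)=1$. In (2), a block outside $A$ meets at most one of $S$ and $T$. A block in $A$ is a leaf, and its factor $1$ or $1-x$ is multiplicative over every union. In (3), the two cuts have the same blocks meeting $T$.

For a sunflower $J$ with core $K\subseteq A$, define

$$\chi_\sigma(J)=F_{\sigma|K}(T)\in\{0,1\},$$

where $T$ is any member. By Definition 4.1 the choice of $T$ does not matter. By (3), $\chi_\sigma(J)=F_\sigma(T)$ whenever the petal of $T$ avoids $A$.

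For an indexed family $\mathcal J$ of sunflowers, choose $A$ containing their cores and set

$$F(S,\mathcal J)=\sum_\sigma c_\sigma F_\sigma(S)\prod_{J\in\mathcal J}\chi_\sigma(J). \tag{4}$$

This does not depend on $A$. Adding a node to $A$ either changes nothing or expands one block by (1), and the factors $\chi$ are unaffected.

Call a choice of members $T_J\in J$, for $J\in\mathcal J$, *generic* for $S$ if their petals avoid $\nu(S)$, all the cores, and one another. Taking $A$ to be the union of the cores, (2) and (3) give

$$F(S,\mathcal J)=\overline\Phi\Big(S\cup\bigcup_{J\in\mathcal J}T_J\Big)\quad\text{for every generic choice.} \tag{5}$$

If the sunflowers have length at least $s$ and $|S|+|\mathcal J|\le2p^2$, a generic choice exists. Choose the members greedily; each must avoid at most $2p^4<s$ nodes.

For larger arguments there may be no generic choice. The next lemma shows that $F$ behaves well nevertheless. We regard $(S,\mathcal J)$ as an assignment, with one extra Boolean variable per sunflower.

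**Lemma 4.3.** For any family of sunflowers of length at least $s$, the function $1-F$ is a monotone $p$-DNF in $(S,\mathcal J)$.

*Proof.* We use induction on the height of the plan. For a single leaf, $1-F$ is a disjunction of variables, possibly empty.

Otherwise, grouping (4) by the choice at the root gives $F=\sum_i c_iP_i$, with at most $p$ summands. Here $P_i$ is a product over the children $u$ in group $i$. The child $u$ contributes two kinds of factors:

- the function (4) of its own subplan, for those $J\in\mathcal J$ whose core contains $u$, projected to $X_u$;
- the constant $\overline\Phi_u(T_J)$ for each other $J\in\mathcal J$, where $T_J$ is the first member of $J$.

By induction, each $1-P_i$ is a monotone $p$-DNF.

Let $a\subseteq b$ be two assignments. Keeping one true term of each true $1-P_i$, we find $a'\subseteq a$ and $a'\subseteq b'\subseteq b$ with $|b'|\le2p^2$, $F(a')=F(a)$ and $F(b')=F(b)$. A generic choice for $b'$ is generic for all its subassignments. By (5), $F(a)$ and $F(b)$ are therefore Boolean, and $F(a)\ge F(b)$.

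If $F(b)=0$, the union in (5) for $b'$ contains a term of $\Phi$. At most $p$ elements of $b'$ suffice to supply that term, and $F$ vanishes on them. ∎

**Lemma 4.4.** Let $\mathcal J$ consist of sunflowers of length at least $s$, and let $T,T'$ be two members of any sunflower. Suppose both of their petals avoid the cores of $\mathcal J$, and the petal of $T$ avoids $\nu(S)$. Then $F(S\cup T,\mathcal J)\ge F(S\cup T',\mathcal J)$.

*Proof.* Let $A$ be the union of all the cores, including that of $T,T'$. By (2), $F_\sigma(S\cup T'\cup T)=F_\sigma(S\cup T')F_\sigma(T)$. Also $F_\sigma(T)=F_\sigma(T')\ge F_\sigma(S\cup T')$. Hence $F(S\cup T'\cup T,\mathcal J)=F(S\cup T',\mathcal J)$. The claim follows from the monotonicity in Lemma 4.3. ∎

### 4.3 Tests

The algorithm cannot see sunflowers. The following substitute is defined from $\Phi$ and $p$ alone. Let $U$ be the family of all subsets of terms of $\Phi$, so $|U|\le2^p\|\Phi\|$.

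**Definition 4.5.** A sequence $J$ of $t$ small sets is a *test* if, for each $R\in U$, the number of members $T$ with $\Phi(R\cup T)=1$ is either $t$ or at most $p^2$. We write $\mathcal T(Y)$ for the set of tests whose members lie in $Y$.

The monotone function $\Phi^+(S,\mathcal J)$, with one extra variable per test, is the disjunction of all pairs $(R,\mathcal J_0)$ such that $R\in U$, $|R|+|\mathcal J_0|\le p$, and

$$\Phi\Big(R\cup\bigcup_{J\in\mathcal J_0}T_J\Big)=1\quad\text{for all choices }T_J\in J .$$

Note that $\Phi^+(S,\emptyset)=\Phi(S)$.

Say that $Z$ is *adequate* for $Y$ if it contains $Y$ and, for each sequence of $t$ small subsets of $Y$ that is not a test, it contains a set $R\in U$ witnessing this. Choosing one witness per sequence gives an adequate set $Y^*$ of size bounded in $|Y|$.

**Lemma 4.6.** Suppose $Z$ is adequate for $Y$.

(a) Every sunflower of length $t$ with members in $Y$ is a test.

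(b) Represent each $J\in\mathcal T(Y)$ by a sunflower $J'$ of length at least $s$ contained in $J$, with $J'=J$ if $J$ is itself a sunflower. Then $\overline{\Phi^+}(S,\mathcal J)=F(S,\mathcal J)$ for all $S\subseteq Z$ and $\mathcal J\subseteq\mathcal T(Y)$, where $F$ uses these representatives.

*Proof.* (a) Let $R\subseteq Z$ with $|R|\le p$. If more than $p^2$ members $T$ satisfy $\Phi(R\cup T)=1$, then one of them has a petal avoiding $\nu(R)$. By Lemma 4.4 with $\mathcal J=\emptyset$, all members satisfy it. So $Z$ contains no witness against the sunflower, and by adequacy it is a test.

(b) Representatives exist by the choice of $t$. For $R\subseteq Z$ and $|R|+|\mathcal J|\le p$, we show that the following are equivalent:

1. $\Phi(R\cup\bigcup T_J)=1$ for all choices $T_J\in J$;
2. the same holds for all choices $T_J\in J'$;
3. $F(R,\mathcal J)=0$.

Clearly 1 implies 2, and 2 implies 3 by (5).

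Assume 3, and take any choice $T'_J\in J'$. Take a generic choice $T_J\in J'$ whose petals also avoid all the sets $\nu(T'_J)$. This is possible because at most $2p^3<s$ nodes must be avoided. By (5) it satisfies $\Phi$ together with $R$. Lemma 4.4 lets us replace each $T_J$ by $T'_J$ in turn. This proves 2.

Assume 2. We enlarge the range from $J'$ to $J$, one test at a time. Fix the other choices and let $S$ be their union with $R$, so $|S|\le p^2$. For each $T\in J'$, some subset $R_T\in U$ of $S$ has $\Phi(R_T\cup T)=1$. Since $s>p^22^{p^2}$, one subset serves more than $p^2$ members. As $J$ is a test, it serves every member of $J$. This proves 1.

Thus $F$ vanishes on every defining pair of $\Phi^+$ that lies in $Z$. Conversely, a minimal zero $(R,\mathcal J)$ of $F$ has size at most $p$ by Lemma 4.3. By (5) and minimality, $R$ is contained in a term of $\Phi$. So $(R,\mathcal J)$ is a defining pair of $\Phi^+$. ∎

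## 5 Branching on Tests Creates Independent Parts

For $\mathcal P\subseteq\mathcal T(Y)$, define the *piece*

$$G_{Y,\mathcal P}(S)=\sum_{\mathcal P\subseteq\mathcal J\subseteq\mathcal T(Y)}(-1)^{|\mathcal J\setminus\mathcal P|}\ \overline{\Phi^+}(S,\mathcal J).$$

This is the Davio (Reed–Muller) expansion in the test variables, taken over the integers. Whether or not $\Phi$ has a plan, cancellation of the alternating sums gives

$$G_{\emptyset,\emptyset}=\overline\Phi,\qquad G_{Y,\mathcal P}=\sum_{\substack{\mathcal P'\subseteq \mathcal T(Y')\\ \mathcal P'\cap\mathcal T(Y)=\mathcal P}}G_{Y',\mathcal P'}\quad\text{for }Y\subseteq Y'. \tag{6}$$

To illustrate, take Example 2.2 on a large complete database, with $p\geq4$. Terms of $H_i$ from distinct rows and columns form a test, and setting its variable to $1$ replaces $H_i$ by $1$. Expanding in these four tests gives exactly the five summands displayed in that example.

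The next lemma is the main structural step. It says that the pieces of any long, slowly growing chain of sets must eventually factor, however the chain was chosen.

**Lemma 5.1.** From $p$ and a computable nondecreasing function $g$ one can compute $L$ with the following property. Let $Y_1\subseteq\dots\subseteq Y_L$ satisfy $|Y_i|\le g(i)$, and let $x_i\in Y_i$ be distinct variables. Suppose that $Z$ is adequate for $Y_L$ and $\operatorname{lw}(\Phi|_Z)\le p$.

Then there are $i,j$ with $i+1<j\le L$ such that every function $G(S)=G_{Y_i,\mathcal P}(S\cup W)$ with $W\subseteq Y_{i+1}$ satisfies

$$G(S)=\overline\Lambda(S\cap V)\,G(S\setminus V)\qquad\text{for all }S\subseteq Y_j . \tag{7}$$

Here $V$ is a set with $x_j\in V\subseteq Y_j\setminus Y_{i+1}$, and $\Lambda\neq1$ is a DNF on $V$ with $\operatorname{lw}(\Lambda)\le p$. Both may depend on $G$.

*Proof.* Fix a plan of width at most $p$ for $\Phi|_Z$, and let $b=\rho(p,1,t+p+1)$.

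**Step 1: a subsequence with a common core.** Choose $L$ so that every sequence of $L$ sets of size at most $p$ contains a $\Delta$-system indexed by $I_0\cup\dots\cup I_b$, where

$$|I_0|=1,\qquad \max I_a<\min I_{a+1},\qquad |I_{a+1}|>p\cdot g(\max I_a+1).$$

Every infinite sequence has this property, since it contains an infinite $\Delta$-system. Up to renaming, there are finitely many sequences of each length. So $L$ exists by König's lemma, and it can be found by exhaustive search.

Apply this to the sets $\nu(x_i)$. Let $C$ be the common intersection, so $|C|\le p$. We can choose $i_a\in I_a$ successively so that

$$\nu(x_{i_{a+1}})\cap\nu(Y_{i_a+1})\subseteq C. \tag{8}$$

**Step 2: choosing $i$ and $j$.** Say that $Y$ *covers* a small set $R$ if there is a sunflower $(T_1,\dots,T_t,R)$ in which every $T_h\subseteq Y$ and the petal of $R$ avoids $C$. We claim that, for some $a<b$, the set $Y_{i_a}$ covers every small subset of $Y_{i_{a+1}}$.

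Otherwise, choose an uncovered $R_a\subseteq Y_{i_{a+1}}$ for each $a<b$. These sets contain a sunflower of length $t+p+1$. Discard the at most $p$ members whose petals meet $C$. The last remaining member $R_a$ has at least $t$ predecessors, all contained in $Y_{i_a}$. So $R_a$ is covered, a contradiction.

Fix such an $a$, and put $i=i_a$, $j=i_{a+1}$ and $A=\nu(Y_{i+1})$. A leaf containing $x_j$ is not in $C$, because the chosen variables are distinct. By (8) it is not in $A$. In particular $x_j\notin Y_{i+1}$, so $j>i+1$.

**Step 3: the cuts that occur in $G$ agree.** Lemma 4.6(b), together with (4) and (2), gives

$$G(S)=\sum_{\sigma\in\Sigma}c_\sigma F_\sigma(S)\qquad(S\subseteq Z).$$

Here $\Sigma$ consists of the $A$-cuts with $F_\sigma(W)=1$ such that, for each $J\in\mathcal T(Y_i)$, we have $\chi_\sigma(J')=1$ exactly when $J\in\mathcal P$. If $\Sigma$ is empty, take $V=\{x_j\}$ and $\Lambda=0$. Assume that $\Sigma$ is nonempty.

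Let $R\subseteq Y_j$ be small, and let $K$ be the core of a sunflower $(T_1,\dots,T_t,R)$ that covers it. Then $\nu(R)\cap C\subseteq K\subseteq A$. Each nonempty $R'\subseteq R$ determines a projection $J$ of $(T_1,\dots,T_t)$. By Lemma 4.6(a), $J\in\mathcal T(Y_i)$. By Definition 4.1 and (3), $\chi_\sigma(J)=F_{\sigma|K}(R')$. Therefore

$$\text{the functions }F_{\sigma|K}\ (\sigma\in\Sigma)\text{ agree on all subsets of }R. \tag{9}$$

**Step 4: the common factor.** Let $v_\sigma$ be the block of $\sigma$ containing $x_j$, and set

$$V=Y_j\cap\bigcap_{\sigma\in\Sigma}X_{v_\sigma}.$$

No leaf containing $x_j$ lies in $A$, so $v_\sigma\notin A$. Hence $V$ avoids $Y_{i+1}$. The proper ancestors of $v_\sigma$ lie in $A\cap\nu(x_j)$, and thus in $C$ by (8).

Let $\sigma\in\Sigma$, and let $R\subseteq Y_j$ be a term of $1-F_\sigma$ that meets $V$. Take $K$ as in Step 3. For every $\tau\in\Sigma$, the proper ancestors of $v_\tau$ lie in $\nu(R)\cap C\subseteq K$. So $v_\tau$ is also a block of $\tau|K$.

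A term of a disjunction over disjoint blocks is a term of a single block. Thus $R$ is a term of $\Phi_{v_\sigma}$, and hence of $1-F_{\sigma|K}$. By (9) it is a term of $1-F_{\tau|K}$. As $R$ meets $X_{v_\tau}$, it is a term of $\Phi_{v_\tau}$, and hence of $1-F_\tau$. This holds for all $\tau\in\Sigma$, so $R\subseteq V$.

Within $Y_j$, therefore, every term of $1-F_\sigma$ that meets $V$ lies inside $V$, and these terms are the same for all $\sigma\in\Sigma$. Their disjunction is $\Lambda=\Phi_{v_\sigma}|_V$, which has lifted width at most $p$ by Proposition 2.3(a). Each $F_\sigma$ with $\sigma\in\Sigma$ satisfies (7) with this $\Lambda$, and so does $G$. ∎

A first consequence is that long paths are obstructions. A *chain* from $x$ to $y$ is a sequence of sets in which consecutive sets intersect, the first contains $x$, and the last contains $y$.

**Lemma 5.2.** There is a computable $\delta=\delta(p)$ such that, in any DNF of lifted width at most $p$, every shortest chain of terms between two variables has fewer than $\delta$ terms.

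*Proof.* Call the DNF $\Phi$. Take $L$ from Lemma 5.1 for $g(i)=3pi$, and let $\delta=3L$. Suppose that a shortest chain begins with $E_1,\dots,E_{3L}$. No term meets both $E_a$ and $E_{a'}$ when $|a-a'|\ge3$.

Put $Y_i=E_1\cup\dots\cup E_{3i}$ and choose $x_i\in E_{3i}$. Apply Lemma 5.1 with $Z=X$ to obtain $i$ and $j$. Let $D=E_{3i+3}\cup\dots\cup E_{3j}$.

No term meets both $D$ and $Y_i$. By Definition 4.5, for $S\subseteq D$ and $\mathcal J\subseteq\mathcal T(Y_i)$,

$$\overline{\Phi^+}(S,\mathcal J)=\overline\Phi(S)\,\overline{\Phi^+}(\emptyset,\mathcal J).$$

So on $D$ each piece $G_{Y_i,\mathcal P}$ is a constant multiple of $\overline\Phi$. By (6), one of these constants is nonzero. Then (7), with $W=\emptyset$, gives $\overline\Phi(S)=\overline\Phi(S\cap V)\,\overline\Phi(S\setminus V)$ for all $S\subseteq D$.

Since $x_j\in V$ and $x_{i+1}\notin V$, some term $E_a\subseteq D$ meets both $V$ and its complement. Taking $S=E_a$ gives $0=1$. ∎

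## 6 The Algorithm

We now prove Theorem 3.1. No plan is assumed in this section, and $n=|X|$. If any subroutine finds an obstruction, the whole algorithm outputs it and stops.

### 6.1 Searching for assignments

A piece is a linear combination of DNFs, and we need to decide whether such a combination vanishes. Trying all combinations of terms would put the number of DNFs in the exponent. The next lemma avoids this.

**Lemma 6.1.** Suppose we are given $Y$ and $k$ DNFs of the form

$$\Psi_a(S)=\Phi^+\big((S\cap B_a)\cup W_a,\ \mathcal J_a\big),$$

where $B_a\subseteq X$, $|W_a|\le w$ and $\mathcal J_a\subseteq\mathcal T(Y)$. We can find either a $p$-obstruction of bounded size or, for every attained vector $(\Psi_1(S),\dots,\Psi_k(S))$, an assignment of size at most $pk$ that attains it. The time is a bounded multiple of $\|\Phi\|^3$. The bounds depend only on $p,k,w$ and $|Y|$.

*Proof.* All terms of each $\Psi_a$ lie in $U$. Fix a target vector, and let $\Psi$ be the disjunction of the DNFs that should be false. We need one term from each DNF that should be true, such that their union falsifies $\Psi$. Among the DNFs that should be true, we ignore those equal to $1$.

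For each remaining one, scan its terms and build a list. A nonempty sublist $J$ *dominates* a term $R$ if every $P\in U$ with $\Psi(P\cup R)=0$ has $\Psi(P\cup T)=1$ for fewer than $2^{-pk}|J|$ members $T\in J$. Append $R$ unless some sublist of the current list dominates it.

The lists contain a solution if there is one. Indeed, suppose that a solution uses a term $R$ dominated by $J$, and let $S$ be the union of its other terms. Each of the at most $2^{pk}$ subsets $P\in U$ of $S$ rules out fewer than $2^{-pk}|J|$ members. So some $T\in J$ has $\Psi(S\cup T)=0$, and it can replace $R$. If the lists stay bounded, we finish by trying all combinations of their members.

Suppose instead that a list reaches a length $M$, to be chosen below. For each listed $R$ and each nonempty sublist $J$ of its predecessors, record a set $P$ showing that $J$ does not dominate $R$. Let $Z$ be the union of $Y^*$, the sets $W_a$, the listed terms and the recorded sets. We claim that $Z$ is a $p$-obstruction.

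If it is not, fix a plan of width at most $p$ for $\Phi|_Z$. Color each listed term by recording, rank by rank, which of its elements lie in which $B_a$. By Lemma 4.2, a bounded $M$ guarantees a monochromatic sunflower with more than $p^22^{pk}+1$ members whose petals avoid $\nu(Y\cup\bigcup_aW_a)$. Let $R$ be the last of these members, $J$ the others, and $P$ the set recorded for $R$ and $J$.

All but at most $p^2$ members $T\in J$ have petals avoiding $\nu(P)$. For such $T$, the sets $T\cap B_a$ and $R\cap B_a$ are either both empty or members of a projected sunflower. Lemmas 4.4 and 4.6(b) give $\Psi_a(P\cup T)\le\Psi_a(P\cup R)$ for every $a$. Hence $\Psi(P\cup T)=0$. So $\Psi(P\cup T)=1$ for at most $p^2<2^{-pk}|J|$ members of $J$, contrary to the choice of $P$.

The scan performs a bounded multiple of $|U|^2$ evaluations on sets of bounded size, which gives the time bound. ∎

We call an application of this lemma a *search*.

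### 6.2 Factoring a piece

Let $G(S)=G_{Y,\mathcal P}(S\cup W)$, considered on subsets of some $B\subseteq X$. It is a linear combination of at most $m=2^{|\mathcal T(Y)|}$ complemented DNFs. One search either shows that $G=0$ or finds a *base point* $O\subseteq B$ with $G(O)\ne0$ and $|O|\le pm$. Put $q=4pm$. For $V\subseteq B$, define

$$G^V(S)=\frac{G(S\cup(O\setminus V))}{G(O)}\qquad(S\subseteq V).$$

Say that $V$ *splits* along a partition $(V_1,V_2)$ if $G^V=G^{V_1}G^{V_2}$. A nonempty set is *linked* if it has no split into two nonempty parts.

A split of $V$ induces a split of each subset of $V$. Hence the union of two intersecting linked sets is linked. It also follows that the maximal linked subsets of $V$ partition $V$, and that $G^V$ is the product of their functions.

One search with $3m$ DNFs decides whether $V$ splits along $(V_1,V_2)$. If it does not, the search gives a violating assignment $S\subseteq V$ of size at most $3pm$. The set $(S\cup O)\cap V$ then fails to split along the induced partition. By brute force we find in it a linked set of size at most $q$ that meets both $V_1$ and $V_2$.

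This lets us *grow* a linked set from $x$ inside $V$. Start with $D=\{x\}$. While $V$ does not split along $(D,V\setminus D)$, add to $D$ a linked set of size at most $q$ that meets both sides. After at most $|V|$ searches, $D$ is the maximal linked subset of $V$ containing $x$.

Now suppose that $B$ is linked and $x,y\in B$ are distinct. We construct a *connector from $x$ to $y$* in two steps.

1. Find an inclusion-minimal linked set $B'$ containing $x$ and $y$. To do so, go through the other variables, deleting each one if $x$ and $y$ still lie in a common linked subset without it.
2. Grow a linked set $D$ from $x$ inside $B'$. Stop when $D=B'$ or $|D|>(5q)^\delta$, where $\delta$ is from Lemma 5.2.

The connector $D$ has size at most $(5q)^\delta+q$, and finding it takes $O(n^2)$ searches.

**Lemma 6.2.** Let $D$ be a connector from $x$ to $y$. Let $V$ contain $x$ and avoid $O\cup\{y\}$, and let $\Lambda\ne1$ be a DNF on $V$ with $\operatorname{lw}(\Lambda)\le p$. Then the identity $G(S)=\overline\Lambda(S\cap V)\,G(S\setminus V)$ fails for some $S\subseteq D\cup O$.

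*Proof.* Suppose that it always holds. Then $D$ splits along $(D\cap V,D\setminus V)$. Since $D$ is linked and contains $x$, we get $D\subseteq V$. Thus $y\notin D$, and so $|D|>(5q)^\delta$. Moreover $G^D=\overline{\Lambda|_D}$. It follows that the terms of $\Lambda|_D$ connect $D$, and that each of them is a linked set of size at most $p\le q$.

The growing procedure shows that $B'$ contains a chain of linked sets of size at most $q$ from $x$ to $y$. Take a shortest one, $E_1,\dots,E_r$. Its union is linked, so it equals $B'$ by minimality. A linked subset of $B'$ of size at most $q$ that meets $E_a$ can meet only $E_{a-2},\dots,E_{a+2}$.

Hence the terms of $\Lambda|_D$ that contain a given variable cover at most $5q$ variables. Lemma 5.2 now gives $|D|\le(5q)^\delta$, a contradiction. ∎

### 6.3 The recursion

A call at depth $j$ receives a set $Y_{j-1}$ and a function

$$G_j(S)=G_{Y_{j-1},\mathcal P}(S\cup W_j)\qquad(S\subseteq B_j),$$

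together with a base point $O_j$ for which $B_j$ is linked. It also has access to the data of its ancestors. The initial calls have $Y_0=W_1=O_1=\emptyset$, with one call for each connected component $B_1$ of $\Phi$.

If $|B_j|=1$, the call returns the two values of $G_j$. Otherwise it proceeds as follows.

1. Choose any $x_j\in B_j$. For each ancestor, at depth $i<j$, compute a connector $D_{ij}$ from $x_j$ to $x_i$ with respect to $G_i$ and $O_i$. Set
$$Y_j=Y_{j-1}\cup\{x_j\}\cup W_j\cup O_j\cup\bigcup_{i<j}D_{ij}.$$
2. If $j=L$, stop the algorithm and output $Y_L^*$ as an obstruction. The number $L$ is fixed below.
3. Use (6) to write $G_j$ as a sum of pieces over $Y_j$, and apply Shannon expansion on $x_j$ to each. This gives boundedly many functions $H(S)=G_{Y_j,\mathcal P'}(S\cup W')$ on $B_j\setminus\{x_j\}$, where $W'$ is $W_j$ or $W_j\cup\{x_j\}$.
4. Discard each $H$ that is identically zero. For every other $H$, find a base point $O$ and the maximal linked sets. For each such set $V$, make a call at depth $j+1$ with
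$$B_{j+1}=V,\qquad W_{j+1}=W'\cup(O\setminus V),\qquad O_{j+1}=O\cap V .$$
The function passed to this call is $H(O)\,H^V$.

The sizes of base points and connectors are bounded in terms of the earlier sets $Y_i$. By induction, $|Y_j|\le g(j)$ for a computable nondecreasing $g$ that depends only on $p$. We take $L$ from Lemma 5.1 for this $g$.

**Lemma 6.3.** A set output in step 2 is a $p$-obstruction.

*Proof.* Suppose that $\operatorname{lw}(\Phi|_Z)\le p$ for $Z=Y_L^*$. The variables $x_1,\dots,x_L$ along the current branch are distinct, so Lemma 5.1 applies and gives indices $i$ and $j$.

The function $G_{i+1}$ comes from a piece over $Y_i$, and $W_{i+1}\subseteq Y_{i+1}$. So it satisfies (7) for a set $V$ that contains $x_j$ and avoids $Y_{i+1}$. In particular, $V$ avoids $O_{i+1}\cup\{x_{i+1}\}$. But $Y_j$ contains $O_{i+1}$ and the connector $D_{i+1,j}$. This contradicts Lemma 6.2. ∎

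### 6.4 Extracting a plan

If no obstruction is found, the recursion expresses $\overline\Phi$ by sums of bounded length and products over disjoint sets of variables. Its intermediate functions need not be Boolean. We now remove the ones that are not complements of DNFs.

Consider a nonzero function $H$ from step 4, which is a combination of at most $m$ complemented DNFs. Call a factor $H^V$ *regular* if $V\cap O=\emptyset$ and $H^V$ is Boolean and nonincreasing. Regularity is decided by $O(|V|)$ searches. One search lists the values of $H^V$, and one for each $x\in V$ compares its restrictions $x=0$ and $x=1$.

**Lemma 6.4.** At most $m+pm$ factors of $H$ are not regular. Every regular factor equals $\overline\Lambda$ for a $pm$-DNF $\Lambda\neq1$.

*Proof.* At most $pm$ factors meet $O$. Every other factor has $H^V(\emptyset)=1$. If such a factor is not regular, there are $S\subseteq S'\subseteq V$ with $H^V(S)\ne1$ and $H^V(S')\ne0$.

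Start from $O$ and treat these factors one after another, adding first $S$ and then $S'$. This gives an increasing sequence of assignments along which $H$ changes value at least once per factor. Each of the $m$ monotone DNFs changes at most once, so there are at most $m$ such factors.

For a regular factor, any zero can be shrunk to size at most $pm$ by keeping one true term of each true DNF. ∎

*Proof of Theorem 3.1.* The recursion has depth at most $L$, so all obstructions output by Lemma 6.1 or step 2 have bounded size. Suppose that none is output.

An *$r$-expansion* of a function on $B$ is a linear combination of at most $r$ products. Each product runs over a partition of $B$, and its factors are complements of DNFs equipped with plans of width at most $r$. Working upward through the recursion, we construct an expansion with bounded $r$ for every call.

A function of one variable is a combination of $1$ and $1-x$. At an inner call, suppose that all factors $H^V$ have $r$-expansions. For a regular factor $\overline\Lambda$, use its expansion as the root identity (1). This gives a plan for $\Lambda$ of width at most $\max(pm,r^2+1)$. Substitute the expansions of the remaining factors and multiply out. By Lemma 6.4 this produces at most $r^{m+pm}$ products. Now combine the functions $H$ as in step 3, writing $x_j=1-(1-x_j)$. The result is an expansion of $G_j$ with a bounded parameter.

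Each initial call is on the complement of a component of $\Phi$, so its expansion gives a plan for that component. Joining these plans in one group gives a plan for $\Phi$ of bounded width.

Each variable lies in boundedly many of the sets $B_j$, so there are $O_p(n)$ calls. Each call makes $O_p(n^2)$ searches, and each search takes time $O_p(\|\Phi\|^3)$. All coefficients have bounded bit length, and the plan has $O_p(n)$ nodes. The total time is $O_p(\|\Phi\|^6)$, and all implied bounds are computable from $p$. ∎

## 7 Recovering a Database Is NP-Hard

We prove Theorem 3.5. For $c,d\in\{1,2,3\}$, take unary relations $R_c,T_c$, binary relations $E_c$, and, when $c\ne d$, binary relations $M_{cd},M'_{cd}$. Define

$$\alpha=\bigvee_c\exists x\,R_c(x),\qquad \beta=\bigvee_c\exists y\,T_c(y),$$

$$h=\exists x\exists y\Big[\bigvee_cR_c(x)E_c(x,y)\ \vee\bigvee_{c\ne d}R_c(x)M_{cd}(x,y)M'_{cd}(x,y)\Big],$$

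$$h'=\exists x\exists y\Big[\bigvee_cE_c(x,y)T_c(y)\ \vee\bigvee_{c\ne d}M_{cd}(x,y)M'_{cd}(x,y)T_d(y)\Big],$$

and let $Q=\alpha\beta\vee h\vee h'$. This is a colored version of the query $Q_V$ of [11].

**Safety.** Since $h$ implies $\alpha$ and $h'$ implies $\beta$, we have $Q\equiv(\alpha\vee h')\wedge(\beta\vee h)$. Inclusion/exclusion leaves $\alpha\vee h'$, $\beta\vee h$ and $\alpha\vee\beta$. Each is an independent disjunction. The variable $x$ is a separator for $h$. After substituting for it, factor out each $R_c$; the remaining parts use disjoint relations and have separator $y$. The query $h'$ is symmetric. So $Q$ is safe.

**Membership in NP.** Guess distinct tuples for the $n$ variables, over a domain of size $2n$, and compare the lineages.

**Hardness.** We reduce from 3-colorability. Given a graph with at least two vertices, orient its edges arbitrarily. Introduce variables $r_v,t_v,e_v$ for each vertex $v$, and variables $m_{uv},m'_{uv}$ for each edge $uv$. Let

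$$\Phi=\bigvee_{u,v}r_ut_v\ \vee\ \bigvee_v(r_ve_v\vee e_vt_v)\ \vee\bigvee_{\text{edges }uv}(r_um_{uv}m'_{uv}\vee m_{uv}m'_{uv}t_v),$$

where the first disjunction runs over all ordered pairs of vertices, including $u=v$.

Given a proper coloring $c$, interpret $r_v,t_v,e_v$ as $R_{c(v)}(v)$, $T_{c(v)}(v)$ and $E_{c(v)}(v,v)$. Interpret $m_{uv},m'_{uv}$ as $M_{c(u)c(v)}(u,v)$ and $M'_{c(u)c(v)}(u,v)$. The lineage of $Q$ on this database is $\Phi$.

Conversely, suppose that $\Phi$ is a lineage of $Q$. An $E$-tuple lies in at most two terms of size two, and an $M$- or $M'$-tuple lies in none. Each $r_v$ and $t_v$ lies in at least three such terms, so it is an $R$-tuple or a $T$-tuple. Since every $r_ut_v$ is a term, all the $r_v$ are of one kind and all the $t_v$ of the other. By the symmetry of $Q$, we may assume that the $r_v$ are $R$-tuples.

The variable $e_v$ forms a term with an $R$-tuple and also with a $T$-tuple, so it is an $E$-tuple. This forces $r_v$ and $t_v$ to have the same index, which we call $c(v)$. For an edge $uv$, the two terms of size three force $m_{uv}$ and $m'_{uv}$ to come from $M_{c(u)c(v)}$ and $M'_{c(u)c(v)}$, in some order. These relations exist only when $c(u)\ne c(v)$. So $c$ is a proper coloring. ∎

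## 8 Discussion

The lineage of a safe query contains enough information to find a lifted plan efficiently, although it can be NP-hard to find a database that produces it. More generally, when a monotone $p$-DNF has no plan of width $f(p)$, a bounded number of its variables already rule out width $p$.

Theorem 3.1 does not give a practical model counter. The function $f$ comes from iterated Ramsey-type bounds, and we have not tried to reduce either $f$ or the exponent $6$. We do not know whether $f$ can be elementary, or whether lifted width can be computed exactly in fixed-parameter time.

Lifted width also does not capture every tractable formula. By Lemma 5.2 it is unbounded on paths, which have small decision diagrams. In the other direction, the lineages of [2] have bounded lifted width and no small DLDDs. A parameter that covers both kinds of structure and admits a fixed-parameter decomposition algorithm would be useful.

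Finally, Corollary 3.4 shows only that bounded lifted width under constraints is semidecidable. We leave open whether it is decidable for UCQs with functional dependencies and deterministic relations.
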